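\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fx}{\mathrm{f}_X}
\newcommand{\e}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf Minimax sampling from a conditional density at a point}
\vspace{.5cm}

\begin{quotation}
\noindent{\it Abstract:}
From $n$ independent copies of a pair $(X,Y)$, we want to produce $m$ values whose joint law is close, in total variation, to that of $m$ independent draws of $Y$ given $X=x$, where $x$ is fixed. This is the task of approximate Bayesian computation (ABC). For conditional densities bounded from below in an anisotropic H\"older ball, we determine the minimax error up to constants, for every $m$ and every smoothness, with no regularity of the design density. The rate is not the one of estimation and it has two regimes. Rejection ABC is suboptimal as soon as one covariate has smoothness above 2. The optimal rule corrects it by a second rejection step that looks at the responses. We deduce how many draws the data are worth, and we show that sampling from an estimate can be polynomially worse. Finally, adaptation to the anisotropy, which is free for estimation, costs a power of $n$ for sampling.
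\end{quotation}

\section{Introduction}
\subsection{Motivation}
Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ pairs with values in $\R^{d_1}\times\R^{d_2}$. We write $\fx$ for the density of $X_1$ and $f(t,\cdot)$ for the density of $Y_1$ given $X_1=t$, and we fix a point $x$. Bertin, Lacour and Rivoirard \cite{BLR} studied the estimation of the slice $f(x,\cdot)$ in $\mathbb L_2$. On anisotropic H\"older balls they obtained, adaptively, the minimax rate $(n\fx(x))^{-\bar\alpha/(2\bar\alpha+1)}$, where $\bar\alpha$ is the anisotropic smoothness index. They were motivated by ABC, where $Y_i$ is a parameter drawn from the prior, $X_i$ is a simulated dataset and $f(x,\cdot)$ is the posterior. They suggested that a good estimate of the slice could replace the usual algorithm, which keeps the $Y_i$ whose $X_i$ is near $x$.

What ABC returns, however, is a list of draws, which is then used as if it were a sample from the posterior. This leads to three questions.
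\begin{enumerate}
\item How well can the $n$ pairs imitate $m$ independent draws from $f(x,\cdot)$? How large can $m$ be?
\item Is it best to keep the neighbors of $x$, to sample from an estimate, or to do something else?
\item Can the optimum be reached without knowing the smoothness, as in \cite{BLR}?
\end{enumerate}

The closest earlier results concern one sampler, namely the responses of the $m$ nearest neighbors of $x$. Under a second order expansion of the joint density, Falk, H\"usler and Reiss \cite[Theorem 3.5.2]{FHR} bound the Hellinger distance to an ideal sample by a multiple of $\sqrt m(m/n)^{2/d_1}$. Bugni, Canay and Kim \cite{BCK} obtain $\sqrt m(m/n)^{1/d_1}$ under differentiability in quadratic mean, including at boundary points, and use it to transfer finite sample guarantees from the ideal experiment. These works assume no smoothness in $y$. The exponent 2 is also familiar in ABC, whose bias is quadratic in the tolerance \cite{BVW,BCG,Blum}. Kernels of higher order would reduce this bias, but their negative weights cannot serve as acceptance probabilities.

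Minimax results for conditional distribution estimators and generators, such as \cite{LNB,TY}, bound the expected distance between a fitted law and the truth, so they are estimation rates. The idea that producing samples may be easier than learning is central to sample amplification \cite{AGSV,AGHSV}. There, the data already have the target law, whereas none of our observations does. We are not aware of a lower bound valid for all samplers of $f(x,\cdot)$, nor of a sampler known to be optimal beyond smoothness 2.

\subsection{Our strategy and our contributions}\label{contrib}
A \emph{sampler} is a randomized function $Z=(Z_1,\dots,Z_m)$ of the data. Its risk is
\begin{equation}\label{risk}
R(Z,\boldsymbol\alpha)=\sup_{f\in\mathcal F(\boldsymbol\alpha,L)}\big\|\mathcal L_f(Z)-f(x,\cdot)^{\otimes m}\big\|_{TV},
\end{equation}
where $\mathcal L_f(Z)$ is the unconditional law of $Z$ and $\mathcal F(\boldsymbol\alpha,L)$ is the H\"older class of Section~\ref{assump}. Here $d=d_1+d_2$ and $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_d)$. The infimum of \eqref{risk} over $Z$ is the Le Cam deficiency \cite{LC} of the data with respect to the ideal sample. We set $N=n\delta$, where $\delta$ is the order of magnitude of $\fx$ near $x$, and
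\[
a=\sum_{i\le d_1}\frac1{\alpha_i},\qquad a^*=\sum_{i\le d_1}\frac1{\alpha_i\wedge2},\qquad b=\sum_{i>d_1}\frac1{\alpha_i},\qquad s=a+b=\frac1{\bar\alpha},\qquad \tilde a=\frac{a+sa^*}{1+s}.
\]
Our main result (Theorems~\ref{lower} and \ref{upper}) is that, for $1\le m\le N$,
\begin{equation}\label{rate}
\inf_ZR(Z,\boldsymbol\alpha)\asymp 1\wedge\sqrt m\,\e_{N,m},\qquad
\e_{N,m}=\max\Big\{\Big(\frac mN\Big)^{1/a},\ N^{-1/s}\Big(\frac m{N^{b/s}}\Big)^{1/\tilde a}\Big\}.
\end{equation}
No logarithm is lost. The first term of $\e_{N,m}$ is the bias that signed weights would have on $m$ neighbors. The second is the price of positivity. It is the larger one exactly when $a^*>a$ and $m<N^{b/s}$.

It follows that the data are worth $N^{2/(2+a)}$ draws if $b\le2$ or $a^*=a$, and polynomially fewer otherwise (Corollary~\ref{neff}). Propositions~\ref{abc} and \ref{plug} bound what neighbors and estimates can achieve. For example, let $d_1=d_2=1$ and $\boldsymbol\alpha=(4,4)$, so that the estimation rate is $N^{-2/5}$. A single draw can be produced with error $N^{-7/2}$, against at best $N^{-2}$ for rejection ABC. The data are worth $N^{8/9}$ draws. Rejection ABC yields at most $N^{4/5}$ of them, and independent sampling from any estimate at most $N^{16/19}$. Theorem~\ref{adapt} answers the third question in the negative.

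\subsection{Overview and notations}
Section~\ref{method} explains the construction informally and Section~\ref{assump} gives the assumptions. Classical rules are studied in Section~\ref{classical}, our rule is defined in Section~\ref{rule}, and rates are stated in Section~\ref{rates}. Section~\ref{proofs} and the Appendix contain the proofs. We make no attempt to obtain practical constants.

We take $x=0$ and index the coordinates of $y$ by $d_1+1,\dots,d$. The letters $c,C$ denote positive constants that depend only on the dimensions and on $\boldsymbol\alpha,L,A,\kappa$ of Section~\ref{assump}. We write $[z]_T=\max(-T,\min(z,T))$ and $I_+=\{i\le d_1:\alpha_i>2\}$. With $\Y=[0,1]^{d_2}$, we set
\[
B_r=\prod_{i\le d_1}[-2r^{1/\alpha_i},2r^{1/\alpha_i}],\qquad O_r(y)=\{z\in\Y:\ |z_i-y_i|\le r^{1/\alpha_i}\text{ for all }i>d_1\}.
\]

\section{Methodology}\label{method}
This section is heuristic, except for the definitions \eqref{h} and \eqref{rhotau} and the identity \eqref{eps}.

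\subsection{Rejection with an estimated probability}
The responses whose covariates lie in a small window have a density $q=f(0,\cdot)+\Delta$. Accepting such a proposal $y$ with probability $\{1-\Delta(y)/q(y)\}/2$ would give an exact draw. Suppose that $\Delta(y)/q(y)$ is replaced by a random variable with values in $[-1,1]$, independently for each proposal. Then only the mean of this variable matters. This is the principle behind Bernoulli factories \cite{KO,LKPR}. So we look for the estimate with the smallest bias among those bounded by 1. It need not be consistent.

\subsection{Choice of the scales}
A box with sides $\rho^{1/\alpha_i}$, $i\le d$, contains about $N\rho^s$ observations. For $\tau\le1$, take a window with half-widths
\begin{equation}\label{h}
h_i=\rho^{1/\alpha_i}\tau^{1/(\alpha_i\wedge2)},\qquad i\le d_1.
\end{equation}
A kernel estimate of $\Delta(y)$ computed on the box has bias $\rho\tau$, and each observation contributes about $\tau/(N\rho^s)$ to it. This contribution must be bounded, and the window must contain $m$ points. For $1\le m\le N$, we therefore define $\rho\in(0,1]$ and $\tau$ as the unique solution of
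\begin{equation}\label{rhotau}
\tau=\min(1,N\rho^s),\qquad N\rho^a\tau^{a^*}=m.
\end{equation}
If $m\ge N^{b/s}$, then $\tau=1$. Otherwise $\rho=(\tau/N)^{1/s}$ and $m=N^{b/s}\tau^{(a+sa^*)/s}$. Since $\tilde a\ge a$, in both cases
\begin{equation}\label{eps}
\e_{N,m}=\rho\tau.
\end{equation}
When $\tau$ is small, the box is usually empty. The correction then acts through rare coincidences between a proposal and the response of a more distant observation.

\subsection{Discussion}
Three difficulties remain. The design is unknown and rough, which we handle by quadrature weights. Different proposals need independent estimates, which we obtain by Poissonization and coloring. Finally, $\Delta/q$ is not linear in $f$. We expand $\Delta$ in a telescoping sum, as in multilevel Monte Carlo \cite{Giles}, and multiply its fine terms by coarse estimates of $1/q$, and conversely. A similar pairing is used to estimate nonlinear functionals in \cite{KP,RLTV}.

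\section{Assumptions}\label{assump}
Let $\lfloor\alpha\rfloor$ be the largest integer strictly smaller than $\alpha$. As in \cite{BLR}, a function $F$ on $\R^d$ belongs to $\mathcal H_d(\boldsymbol\alpha,L)$ if, for each $i$, $\|\partial_i^kF\|_\infty\le L$ for $0\le k\le\lfloor\alpha_i\rfloor$, and $\partial_i^{\lfloor\alpha_i\rfloor}F$ is H\"older in the $i$th variable with exponent $\alpha_i-\lfloor\alpha_i\rfloor$ and constant $L$. The responses take values in $\Y$. We fix $L\ge2$, $A>0$ and $\kappa\ge1$.
\begin{itemize}
\item[$(H_1)$] $f$ is the restriction to $\R^{d_1}\times\Y$ of a function of $\mathcal H_d(\boldsymbol\alpha,L)$, also denoted by $f$.
\item[$(H_2)$] $f\ge1/L$ on $\R^{d_1}\times\Y$.
\item[$(H_3)$] $0<\delta\le\fx\le\kappa\delta$ on $[-A,A]^{d_1}$.
\end{itemize}
The class $\mathcal F(\boldsymbol\alpha,L)$ consists of the conditional densities satisfying $(H_1)$ and $(H_2)$. Every result below holds for each design satisfying $(H_3)$, with constants that do not depend on $\delta$. Assumption $(H_2)$ is customary when density experiments are compared \cite{Nuss}. It is not made in \cite{BLR}, and we do not treat densities that vanish.

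Note that $(H_3)$ implies $n\ge cN$. We fix $r_*\in(0,1]$ such that $B_{r_*}\subset[-A,A]^{d_1}$ and $r_*^{1/\alpha_i}\le1/2$ for all $i$.

\section{Lower bounds for classical rules}\label{classical}
A \emph{selection rule} returns $Z_k=Y_{i_k}$, where the indices depend only on $X_1,\dots,X_n$ and on an independent randomization. This covers nearest neighbors, and rejection ABC with any distance and any nonnegative kernel.

\begin{proposition}\label{abc}
For $1\le m\le N$, every selection rule satisfies $R(Z,\boldsymbol\alpha)\ge c\{1\wedge\sqrt m(m/N)^{1/a^*}\}$.
\end{proposition}

A \emph{plug-in rule} computes a probability measure $\hat P$ from the data and then draws $Z_1,\dots,Z_m$ independently from $\hat P$.

\begin{proposition}\label{plug}
If $N\ge1$ and a plug-in rule satisfies $R(Z,\boldsymbol\alpha)\le1/100$, then $m\le CN^{2/(2+a+\min(b/2,2))}$.
\end{proposition}

\section{The corrected rejection rule}\label{rule}
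We describe one round of the rule. It makes at most $M\ge1$ proposals and returns the list of accepted ones. Let $\e=\e_{N,M}$ and let $N_0$ be a large constant. If $N<N_0$ or $M\e^2>1$, the list is empty. Otherwise $M\le N$, and we define $\rho,\tau,h$ by \eqref{h} and \eqref{rhotau} with $m=M$. Either $N\rho^s<1$, or $\tau=1$ and $N\rho^{a+2}=M\e^2\le1$. Moreover $1\le M\le(N\rho^a)^{1+a^*}\rho^{ba^*}$. Hence, for a constant $\gamma_0>0$,
\begin{equation}\label{sizes}
N^{-1/a}\le\e\le\rho\le N^{-1/(s+2)},\qquad N\rho^a\ge N^{\gamma_0}.
\end{equation}

\subsection{Blocks and proposals}
\begin{lemma}\label{quad}
There is a constant integer $k_0$ with the following property. Cut a box $Q\subset B_r$ into $J=k_0^{d_1}$ congruent boxes $Q_j$, and let $t_j\in Q_j$. To each bounded measurable $w$ on $Q$ we can attach coefficients $\mathsf w_1,\dots,\mathsf w_J$, linear in $w$ and continuous in $(t_j)$, such that $|\mathsf w_j|\le C\|w\|_\infty$ and, for all $f\in\mathcal H_d(\boldsymbol\alpha,L)$ and all $y$,
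\[
\Big|\frac1J\sum_j\mathsf w_jf(t_j,y)-\frac1{|Q|}\int_Qw(t)f(t,y)dt\Big|\le C\|w\|_\infty r.
\]
For $w\equiv1$, the numbers $\mathsf w_j/J$ form a probability vector.
\end{lemma}

Given a subsample, the $k$th \emph{block} of $Q$ consists, for each $j$, of the $k$th observation whose covariate falls in $Q_j$. The coefficients of a block are those of Lemma~\ref{quad} at its covariates. Conditionally on their number, the complete blocks are i.i.d., with a law that does not depend on this number.

We apply this to the first $\lfloor n/2\rfloor$ observations (sample sizes are rounded down in the usual way) and to $Q=\prod_i[-h_i,h_i]$. This box is contained in $B_\e$ and has volume $2^{d_1}M/N$. Let $M'$ be the minimum of $M$ and the number of complete blocks. In each of the first $M'$ blocks, pick one response according to the probability vector of Lemma~\ref{quad}. These are the \emph{proposals} $y_1,\dots,y_{M'}$. Given $M'$, they are i.i.d.\ with a density $q$ such that $1/L\le q\le L$. We set $\Delta=q-f(0,\cdot)$.

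If $I_+$ is empty, each proposal is accepted with probability $1/2$ and the round is over. In the rest of the construction, $I_+$ is not empty and $\theta=\min_{i\in I_+}2/\alpha_i\in(0,1)$.

\subsection{Local statistics}
Let $\rho\le r\le r_*$. A \emph{weight of level $r$ and size $\beta$} is a measurable family $(w_y)_{y\in\Y}$, where $w_y$ is supported in $B_r\times O_r(y)$ and $|w_y|\le\beta r^{-s}$. Given a parameter $1\le p\le C\log^2N$, we estimate $\iint w_yf$ at the proposals from a fresh subsample of size $\lfloor n/(10p)\rfloor$. Set
\[
H=\lceil p(1+Mr^b)\rceil,\qquad\Lambda=\frac{Nr^a}{80JpH},\qquad\lambda(r)=\frac{Nr^s}{1+Mr^b}.
\]
Call $y_k$ \emph{crowded} if $O_r(y_k)$ meets $O_r(y_{k'})$ for at least $H$ indices $k'\ne k$. Color the other proposals greedily with $H$ colors, so that those of the same color have disjoint sets $O_r$. Give each color its own blocks of $B_r$, in independent Poisson numbers with mean $\Lambda$. If the blocks run out, the round returns the empty list.

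In each block, draw a uniform index $\iota\le J$ and let $Y$ be the response of the $\iota$th observation. Put $W_y=|B_r|\mathsf w_\iota$, where the coefficients are those of the function $w_y(\cdot,Y)$. The \emph{local statistic} at a proposal $y_k$ that is not crowded is $\Lambda^{-1}\sum W_{y_k}$, the sum being over the blocks of its color.

\begin{lemma}\label{local}
The blocks run out with probability at most $C\exp(-cNr^a/p)$. Given $M'$, each proposal is crowded with probability at most $Ce^{-p}$. With an unlimited supply of blocks, and conditionally on the proposals, the local statistics are independent compound Poisson variables. Their jumps are bounded by $C\beta p^2/\lambda(r)$ and their expected number of jumps is at most $C\lambda(r)/p^2$. The mean at $y$ depends neither on $p$ nor on the other proposals, and is within $C\beta r$ of $\iint w_yf$.
\end{lemma}

To \emph{round} a compound Poisson variable whose jumps are bounded by a known number $u$, we replace each nonzero jump $z$, independently, by a variable with values $\pm u$ and mean $z$.

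We use two weights. Let $K$ be a smooth function supported in $[0,1]$, with integral 1 and vanishing moments of orders $1,\dots,\max_i\lfloor\alpha_i\rfloor$. For a given $y$, let $\varsigma_i=-1$ if $i>d_1$ and $y_i>1/2$, and $\varsigma_i=1$ otherwise. With these signs held fixed, set
\[
\mathcal K_rF(z)=\int F\big(z+(\varsigma_ir^{1/\alpha_i}v_i)_{i\le d}\big)\prod_iK(v_i)\,dv,\qquad z\in\R^d.
\]
At $z=(t,y)$, only the values of $F$ on $\R^{d_1}\times\Y$ are involved. Let $U_i$ be the moving average over $[-h_i,h_i]$ in the $i$th variable, $U=\prod_{i\le d_1}U_i$ and $U_+=\prod_{i\in I_+}U_i$.

\begin{lemma}\label{bias}
If $I_+$ is empty, then $|\Delta|\le C\e$. Otherwise $|\Delta|\le C\tau\rho^\theta$, and the following holds for $\rho\le r\le r_*$, with $\beta_r=\tau(\rho/r)^\theta$.
\begin{itemize}
\item[(i)] $U\mathcal K_rf(0,y)$ is given by a weight of level $r$ and size $C$. It is within $Cr$ of $q(y)$.
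\item[(ii)] $(U_+-\Id)\mathcal K_rf(0,y)$ is given by a weight of level $r$ and size $C\beta_r$. It is within $Cr\beta_r$ of $\Delta(y)$.
\end{itemize}
\end{lemma}

\subsection{The acceptance probability}\label{accept}
Each occurrence of a local statistic below is computed on its own subsample. We omit the proposal from the notation.

\emph{Estimates of $\Delta$.} Let $r_j=2^j\rho$ and $p_j=(j+1)^2$ for $0\le j\le j_*$, where $j_*$ is the last index with $r_j\le r_*$. For $j<j_*$, take the local statistic of weight (ii) at level $r_j$ and subtract the one at level $r_{j+1}$, both with $p=p_j$. For $j=j_*$, subtract nothing. Round the result, using the larger of the bounds on the jumps, and call it $\hat\ell_j$.

\emph{Estimates of $1/q$.} By \eqref{sizes}, we can fix a constant $\gamma>0$ so small that
\begin{equation}\label{gamma}
3\gamma s\le1,\qquad\rho^{\theta/2}\le N^{-3\gamma},\qquad N^{\gamma s-1}+\rho^aN^{\gamma a}\le2N^{-3\gamma}.
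\end{equation}
Let $\eta_l=N^{-l\gamma}$, and let $l(j)$ be the smallest $l\ge1$ with $\eta_l\le2^{-j(1-\theta/2)}$. Since $2^{-j}\ge\rho$,
\begin{equation}\label{eta}
\eta_{l(j)}\ge N^{-\gamma}2^{-j(1-\theta/2)}\ge N^{2\gamma}\rho.
\end{equation}
In particular $l_*=l(j_*)\le1/(a\gamma)$ is bounded. For $l\le l_*$, let $\hat q_l$ be the local statistic of weight (i) at level $\eta_l$ with $p=\log^2N$, rounded and then clipped at $T_l'=2L(1+N^{-1}\eta_{l+1}^{-s})$. Let $\tilde q$ be one copy of $\hat q_1$, projected on $[1/L,L]$. Define
\[
G_1=\frac1{\tilde q},\qquad G_l=\frac1{\tilde q}\Big(1+\sum_{i=1}^{l-1}\nabla_{l,i}\,G_{l-i}\Big)\quad(2\le l\le l_*),
\]
where $\nabla_{l,1}=\tilde q-\hat q_2$ and $\nabla_{l,i}=\hat q_i-\hat q_{i+1}$ for $i\ge2$, with fresh copies of the $\hat q$'s for each $(l,i)$.

\begin{proposition}\label{recip}
Assume an unlimited supply of blocks and condition on the proposals. At a proposal $y$ that is crowded for none of the $\hat q_l$, and for $0\le j\le j_*$,
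\[
|G_{l(j)}|\le\frac{C_0}{\tau+2^{-js}},\qquad\Big|\E G_{l(j)}-\frac1{q(y)}\Big|\le C2^{-j(1-\theta/2)},
\]
where $C_0$ is a constant.
\end{proposition}

\emph{The rule.} The proposal is accepted with probability $(1-\Psi)/2$, where
\begin{equation}\label{psi}
\Psi=\sum_{j=0}^{j_*}[\hat\ell_j]_{T_j}\,G_{l(j)},\qquad T_j=\frac{\tau+2^{-js}}{2C_0p_j}.
\end{equation}
The $j$th term is omitted if the proposal is crowded for one of the statistics in $\hat\ell_j$. We set $\Psi=0$ if it is crowded for one of the $\hat q_l$. The rule is well defined because $|\Psi|\le\sum_j1/(2p_j)<1$. It uses a fraction at most $1/2+\pi^2/30+C/\log^2N<1$ of the sample.

\begin{proposition}\label{round}
For all $n,M\ge1$ and $f\in\mathcal F(\boldsymbol\alpha,L)$, the law of the returned list is within $C\sqrt M\e_{N,M}$, in total variation, of the law of a list $(Z_1^*,\dots,Z^*_\nu)$ of the following kind. The $Z_k^*$ are i.i.d.\ with density $f(0,\cdot)$ and independent of $\nu$, and $\P(\nu<c_0M)\le Ce^{-c_0M}$ for a constant $c_0\in(0,1)$.
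\end{proposition}

To obtain exactly $m$ draws, we run rounds $k=1,2,\dots$ on disjoint subsamples of sizes $n_k=\lfloor2^{-k}n\rfloor$, with $M_k=2^k\lceil m/c_0\rceil$. The sampler $\hat Z$ returns the first $m$ entries of the first list of length at least $m$. If there is no such list, it returns $(Y_1,\dots,Y_1)$.

\section{Rates of convergence}\label{rates}
\subsection{Lower bound}
\begin{theorem}\label{lower}
For $1\le m\le N$, every sampler, even one that knows $\fx$, satisfies
\[
R(Z,\boldsymbol\alpha)\ge c\,(1\wedge\sqrt m\,\e_{N,m}).
\]
\end{theorem}

\subsection{Upper bound}
\begin{theorem}\label{upper}
For $1\le m\le N$, the sampler $\hat Z$ satisfies $R(\hat Z,\boldsymbol\alpha)\le C\sqrt m\,\e_{N,m}$.
\end{theorem}

The rule depends on $\boldsymbol\alpha,L,A,\delta$, but not otherwise on the design. It returns observed responses only, so creating new values brings nothing in terms of rates.

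\begin{cor}\label{neff}
Let $N\to\infty$ with $1\le m\le N$. The minimax risk tends to 0 if and only if $m=o(n_{\rm eff})$, where
\[
n_{\rm eff}=N^{\frac2{2+a}}\quad\text{if }b\le2,\qquad\qquad n_{\rm eff}=N^{\frac2{2+\tilde a}\cdot\frac{\tilde a+b}{a+b}}\quad\text{if }b>2.
\]
\end{cor}

Indeed, $\sqrt m\,\e_{N,m}$ is the maximum over $z\in\{a,\tilde a\}$ of $\big(mN^{-\frac2s\cdot\frac{z+b}{z+2}}\big)^{1/2+1/z}$, and $z\mapsto(z+b)/(z+2)$ is strictly decreasing if and only if $b>2$.

For a scalar response, $b=2$ means smoothness $1/2$, which is also the threshold in the asymptotic equivalence theorem of \cite{Nuss}. Above this smoothness, the regularity in $y$ has no effect on the order of $n_{\rm eff}$. As $b\to\infty$, the exponents in \eqref{rate} tend to those of Proposition~\ref{abc}. Some regularity in $y$ is thus necessary to gain a power of $N$ over the second order rate.

If $a^*=a$, then $\hat Z$ is a selection rule. If $a^*>a$, selection rules stop at $N^{2/(2+a^*)}$ draws, which is polynomially smaller than $n_{\rm eff}$. The bound of Proposition~\ref{plug} for plug-in rules is polynomially smaller than $n_{\rm eff}$ whenever $b\le4$ or $a^*=a$.

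\subsection{The price of adaptation}
\begin{theorem}\label{adapt}
Let $(\alpha_i)_{i\le d_1}$ and $(\alpha'_i)_{i\le d_1}$ be two non-proportional vectors of $(0,2]^{d_1}$, the other coordinates of $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ being arbitrary. Let $a'$ be the value of $a$ for $\boldsymbol\alpha'$. There is $\gamma_1>0$ such that, for $N$ large enough, every sampler with $m=1$ satisfies
\[
\max\big\{N^{1/a}R(Z,\boldsymbol\alpha),\ N^{1/a'}R(Z,\boldsymbol\alpha')\big\}\ge N^{\gamma_1}.
\]
\end{theorem}

The two minimax risks are of order $N^{-1/a}$ and $N^{-1/a'}$, so no sampler is within a logarithmic factor of both. We leave open whether adaptation is possible when $d_1=1$.

\section{Proofs}\label{proofs}
Lower bounds are proved in Section~\ref{prooflower} and upper bounds in Section~\ref{proofupper}. They rely on the next two lemmas. All lemmas are proved in the Appendix.

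\begin{lemma}\label{signs}
Let $\chi(z)=[z/(4\sqrt m)]_1$. Let $\xi_1,\dots,\xi_k$ be random signs, with $k\le m$, and set $e_i=\E[\xi_i\mid\xi_j,\,j\ne i]$.
\begin{itemize}
\item[(i)] If $e_i\le u_i$ for some numbers $u_i\ge0$, then $\E\chi(\sum\xi_i)\le\sum u_i/(4\sqrt m)$.
\item[(ii)] If $e_i\ge u$ for all $i$, with $0\le u\le m^{-1/2}$, then $\E\chi(\sum\xi_i)\ge3ku/(16\sqrt m)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{clip}
Let $S$ be compound Poisson with jumps $\pm u$ and expected number of jumps at most $\nu$. Let $\sigma\ge u(1+\sqrt\nu)$. For all real $z$ and all $T>0$,
\[
\P(\pm(S-\E S)>z)\le e^{1-z/\sigma},\qquad\big|\E[S]_T-\E S\big|\le11\,|\E S|\,e^{-(T-|\E S|)/\sigma}.
\]
\end{lemma}

The factor $|\E S|$ is essential. Our statistics may be clipped with a probability of order one, but their means are very small.

\subsection{Proofs of the lower bounds}\label{prooflower}
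\subsubsection{Test functions}
Let $\varphi:\R\to[0,1]$ be smooth, even, nonincreasing on $\R_+$ and supported in $[-1,1]$, with $\varphi(0)=1$. Let $r\le r_*$, $0<\tau\le1$ and $0<\mu\le c_1r$. With $v_i=t_i/r^{1/\alpha_i}$ for $i\le d_1$, set
\[
g(t)=\mu\tau\prod_{i\in I_+}\varphi(v_i)\prod_{i\le d_1,\,i\notin I_+}\varphi(v_i\tau^{-1/\alpha_i})\ -\ \mu\Big(\sum_{i\in I_+}v_i^2\Big)\prod_{i\le d_1}\varphi(v_i).
\]
This function is supported in $B_r$, and $|g|\le C\mu$ and $g\le g(0)=\mu\tau$. By monotonicity of $\varphi$, we have $g\le\mu(\tau-\sum_{I_+}v_i^2)\prod_i\varphi(v_i)$. So $g(t)>0$ forces $|v_i|\le\tau^{1/2}$ for $i\in I_+$. It also forces $|v_i|\le\tau^{1/\alpha_i}$ for $i\notin I_+$, since the first term must be positive. By $(H_3)$,
\begin{equation}\label{gint}
\E\sum_{i\le n}g_+(X_i)\le CNr^a\tau^{a^*}g(0),\qquad\E\sum_{i\le n}|g(X_i)|^k\le CNr^a\mu^k\quad(k=1,2).
\end{equation}

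Cut $[0,1]^{d_2-1}\times[0,0.99]$ into $D$ congruent \emph{cells} $E_1,\dots,E_D$, with at most $2r^{-1/\alpha_i}$ pieces in direction $i$. Fix a smooth function $\phi$ with values in $[0,1]$, supported in $(0,1)^{d_2}$ and equal to 1 on a set of measure at least $0.99$. Let $\phi_k$ be its affine copy on $E_k$. The number $\pi_0=\sum_k\int\phi_k\ge0.98$ does not depend on the partition. Fix a smooth $\phi_0\ge0$ with integral $\pi_0$, supported in $(0,1)^{d_2-1}\times(0.99,1)$. For $\omega\in\{-1,1\}^D$ with average $\bar\omega$, set
\[
f_0=1,\qquad f_\star(t,y)=1+g(t)\cos(2\pi y_d),\qquad f_\omega(t,y)=1+g(t)\Big\{\sum_{k=1}^D\omega_k\phi_k(y)-\bar\omega\phi_0(y)\Big\}.
\]
These functions integrate to 1 in $y$. The first term of $g$ has height at most $c_1r\tau$ and varies on scales at least $(r\tau)^{1/\alpha_i}$. The second has height at most $Cc_1r$ and varies on scales $r^{1/\alpha_i}$. The factors in $y$ vary on scales at least $cr^{1/\alpha_i}$. So, for a small constant $c_1$, all these functions take values in $[1/2,3/2]$ and belong to $\mathcal F(\boldsymbol\alpha,L)$.

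We give $\omega$ the uniform prior. Suppose that responses $z_i$ are drawn independently from $f_\omega(t_i,\cdot)$, at covariates $t_i$ independent of $\omega$. Flipping $\omega_k$ changes the likelihood only through the responses in $E_k$, and through $\bar\omega$, which moves by $2/D$. Therefore
\begin{equation}\label{post}
\E\big[\omega_k\mid(t_i,z_i)_i,(\omega_{k'})_{k'\ne k}\big]=\tanh\Big(\sum_i\operatorname{artanh}\{g(t_i)\phi_k(z_i)\}+R_k\Big),\qquad|R_k|\le\frac CD\sum_i|g(t_i)|.
\end{equation}
The function $\tanh$ is increasing, and subadditive on $\R_+$. For the actual data, \eqref{post} is thus at most
\begin{equation}\label{uk}
u_k=\sum_{i:\,Y_i\in E_k}g_+(X_i)+\frac CD\sum_{i\le n}|g(X_i)|.
\end{equation}
Given the data, the output of a sampler is independent of $\omega$. So this bound still holds if we also condition on $Z$. Below, $\zeta\le r_*$ is a small positive constant.

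\subsubsection{Proof of Theorem~\ref{lower}}
\emph{First term of $\e_{N,m}$.} Take $\tau=1$, $r=\zeta(m/N)^{1/a}$ and $\mu=\min(c_1r,m^{-1/2})$. Under $f_\star(t,\cdot)$, the sign of $\cos(2\pi y_d)$ has mean $2g(t)/\pi$. Under $f_0$ it is symmetric. By Lemma~\ref{signs}(ii), the two target laws are at distance at least $c\sqrt m\mu$, with $c$ independent of $\zeta$. By \eqref{gint}, the Kullback divergence between the two laws of the data is at most $C\zeta^am\mu^2$. By Pinsker's inequality, the two laws of $Z$ are at distance at most $C\zeta^{a/2}\sqrt m\mu$. For $\zeta$ small, the triangle inequality gives $R(Z,\boldsymbol\alpha)\ge c\{1\wedge\sqrt m(m/N)^{1/a}\}$.

\emph{Second term.} We may assume $m\le N^{b/s}$. Let $\rho,\tau$ solve \eqref{rhotau}, so that $\tau=N\rho^s$. Take $r=\zeta\rho$, $\mu=\min\{c_1r,1/(\tau\sqrt m)\}$, and $\lceil r^{-1/\alpha_i}\rceil$ pieces in direction $i$. Then $D\ge r^{-b}$ and
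\[
g(0)=\min(c_1\zeta\e_{N,m},m^{-1/2}),\qquad m/D\le\zeta^b\tau^{1+a^*}\le\zeta^b.
\]
Let $\mathcal C$ be the set of $k\ge1$ such that $\phi_k(Z_i)=1$ for some $i$, and let $\T=\chi(\sum_{k\in\mathcal C}\omega_k)$. We compare the expectations of $\T$, under the prior, for the sampler and for an ideal sample. Since $|\T|\le1$, they differ by at most $2R(Z,\boldsymbol\alpha)$.

For the sampler, apply Lemma~\ref{signs}(i) given the data and $Z$. Using $|\mathcal C|\le m$, \eqref{uk} and \eqref{gint},
\[
\E\T\le\frac C{\sqrt m}\big\{Nr^a\tau^{a^*}g(0)+mNr^s\mu\big\}=C(\zeta^a+\zeta^s)\sqrt m\,g(0).
\]

For the ideal sample, use \eqref{post} with all $t_i=0$. If $k\in\mathcal C$, its right side is at least $\tanh\{g(0)(1-C\zeta^b)\}\ge g(0)/2$. Each $Z_i$ falls in some set $\{\phi_k=1\}$ with probability at least $0.49$. It shares a cell with another draw with probability at most $2m/D$. Hence $\E|\mathcal C|\ge m/4$ for $\zeta$ small. Lemma~\ref{signs}(ii), applied given $Z$, yields $\E\T\ge3\sqrt m\,g(0)/128$.

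For $\zeta$ small, we conclude that $R(Z,\boldsymbol\alpha)\ge c\sqrt m\,g(0)$. \qed

\subsubsection{Proof of Proposition~\ref{abc}}
Use $f_\star$ with $r=r_*$, $\tau=\zeta(m/N)^{1/a^*}$ and $\mu=\min\{c_1r,1/(\tau\sqrt m)\}$. Let $\T=\chi(\sum\operatorname{sign}\cos(2\pi z_d))$, where the sum runs over the distinct values $z$ among $Z_1,\dots,Z_m$. For an ideal sample, Lemma~\ref{signs}(ii) gives $\E\T\ge c\sqrt m\,g(0)$. For a selection rule, condition on the covariates and the indices. The signs attached to distinct indices $i$ are then independent, with means $2g(X_i)/\pi$. Lemma~\ref{signs}(i) and \eqref{gint} give $\E\T\le C\zeta^{a^*}\sqrt m\,g(0)$. It remains to take $\zeta$ small. \qed

\subsubsection{Proof of Proposition~\ref{plug}}
We may assume that $m$ exceeds a large constant. Use $f_\omega$ with $\tau=1$, $\mu=40/\sqrt m$, $r=\mu/c_1$ and $\lceil r^{-\min(1,4/b)/\alpha_i}\rceil$ pieces in direction $i$. Then $D\asymp m^{\min(b/2,2)}$. Set $w^2=1/(m\sqrt D)$, so that $1/m\le Cw$. Define $V(y)=(\1_{E_k}(y)-|E_k|)_{k\le D}$ and
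\[
S_1=\frac1m\sum_i\langle\omega,V(Z_i)\rangle,\qquad S_2=\frac1{m(m-1)}\sum_{i\ne j}\langle V(Z_i),V(Z_j)\rangle.
\]
Suppose that the $Z_i$ are i.i.d.\ with some law $P$. Let $v$ and $\Sigma$ be the mean and the covariance of $V(Z_1)$. Since $0\preceq\Sigma\preceq\operatorname{diag}(P(E_k))$, its Frobenius norm satisfies $\|\Sigma\|_F\le\|v\|+D^{-1/2}$. Thus $S_1$ has mean $\langle\omega,v\rangle$ and variance at most $1/m$, while $S_2$ has mean $\|v\|^2$ and variance
\[
\frac4mv^\top\Sigma v+\frac2{m(m-1)}\|\Sigma\|_F^2\le Cw(\|v\|+w)^3.
\]
For $P=f_\omega(0,\cdot)$, we have $v=\pi_0\mu\omega/D$, so $\langle\omega,v\rangle\ge39/\sqrt m$ and $\|v\|\le Cw$. By Chebyshev's inequality, for a large constant $C_1$, the event $\{S_1\ge20/\sqrt m,\ S_2\le C_1w^2\}$ has probability at least $0.99$ for an ideal sample. It therefore has probability at least $0.98$ for the plug-in rule.

Let $\hat v$ be the vector $v$ of $\hat P$. Given $\hat P$ and $\omega$, the same event has probability at most $1/4$ if $\langle\omega,\hat v\rangle\le18/\sqrt m$, or if $\|\hat v\|\ge C_2w$ for a large constant $C_2$. Let $\hat u=\hat v/\|\hat v\|$, or any fixed unit vector if $\hat v=0$. We obtain $\langle\omega,\hat u\rangle^2\ge c/(mw^2)=c\sqrt D$ with probability at least $1/2$.

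For a fixed unit vector $u$, we have $\E\exp(\langle\omega,u\rangle^2/4)\le\sqrt2$. By the variational formula for the Kullback divergence, $\E\langle\omega,\hat u\rangle^2/4$ is at most $\log\sqrt2$ plus the mutual information between $\omega$ and the data. Comparing each $f_\omega$ with $f_0$ and using \eqref{gint}, this information is at most $CNr^a\mu^2$. Hence $\sqrt D\le C(1+Nm^{-1-a/2})$, which gives the result since $D$ is large. \qed

\subsubsection{Proof of Theorem~\ref{adapt}}
For $\boldsymbol\alpha$, use $f_\omega$ with $\tau=1$, $r=N^{2\gamma_1-1/a}$ and $\mu=c_1r$, and write $B=B_r$. Define $r'$, $\mu'$ and $B'$ in the same way for $\boldsymbol\alpha'$. Use the same cells for both families, with $\lceil N^{\gamma_2}\rceil$ pieces in each direction. This is allowed for some $\gamma_2>0$ and all small $\gamma_1$.

The vectors $(1/(a\alpha_i))_{i\le d_1}$ and $(1/(a'\alpha_i'))_{i\le d_1}$ are distinct and both sum to 1. Their coordinatewise maximum thus sums to more than 1. So, for $\gamma_1$ small and $N\to\infty$,
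\[
N|B\cap B'|\to0,\qquad N^2|B\cup B'|^2/D\to0,\qquad N|B|r+N|B'|r'\to0.
\]
Let $\Pi$ be the number of pairs of observations with covariates in $B\cup B'$ and responses in a common cell. Then $\E\Pi\to0$, uniformly over $f_0$ and the two families. Let $\nu$ be the number of observations with $X_i\in B$ and $Y_i$ in the cell of $Z$, with $\nu=0$ if $Z$ is in no cell. Define $\nu'$ likewise with $B'$.

Assume that $R(Z,\boldsymbol\alpha)\le N^{\gamma_1-1/a}=o(\mu)$, and let $\T=\sum_k\omega_k\1_{E_k}(Z)$. Under the prior, an ideal draw gives $\E\T=\pi_0\mu$. For the sampler, \eqref{uk} and $\nu\le\1_{\nu\ge1}+\Pi$ give $\E\T\le\mu\{\P(\nu\ge1)+o(1)\}$. Hence $\P(\nu\ge1)\ge0.98-o(1)$. The laws of the data under $f_\omega$ and $f_0$ are at distance at most $CN|B|r\to0$, so the same bound holds under $f_0$.

If also $R(Z,\boldsymbol\alpha')\le N^{\gamma_1-1/a'}$, then $\P(\nu\ge1,\nu'\ge1)\ge0.96-o(1)$ under $f_0$. But this event requires either a covariate in $B\cap B'$ or $\Pi\ge1$, so its probability tends to 0. This is a contradiction. \qed

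\subsection{Proofs for the corrected rejection rule}\label{proofupper}
Since $M\le N\rho^a$,
\begin{equation}\label{lambda}
\frac1{\lambda(r)}\le\frac1{Nr^s}+\Big(\frac\rho r\Big)^a.
\end{equation}
By Lemma~\ref{local}, we may apply Lemma~\ref{clip} to a rounded local statistic with
\begin{equation}\label{sigma}
\sigma=C\beta p^2\{\lambda(r)^{-1}+\lambda(r)^{-1/2}\}.
\end{equation}
The same holds for $\hat\ell_j$ with $r=r_j$, because $\lambda(2r)\asymp\lambda(r)$ and $\beta_{2r}\le\beta_r$.

\subsubsection{Proof of Proposition~\ref{recip}}
\emph{Size.} Let $z=N^{2\gamma s-1}\le1$. The clipping gives $|\nabla_{l,i}|\le C(1+z\eta_i^{-s})$. Since $\eta_i\eta_{l-i}=\eta_l$,
\[
(1+z\eta_i^{-s})(1+z\eta_{l-i}^{-s})\le1+3z\eta_l^{-s}.
\]
As $l_*$ is bounded, induction yields $|G_l|\le C(1+z\eta_l^{-s})$. By \eqref{eta},
\[
|G_{l(j)}|\le C\big(1+N^{3\gamma s-1}2^{js(1-\theta/2)}\big).
\]
The product of this bound with $2^{-js}$ is bounded because $3\gamma s\le1$. Its product with $\tau$ is at most $C\{1+(N^{3\gamma}\rho^{\theta/2})^s\}\le2C$, because $\tau\le N\rho^s$ and $2^j\le1/\rho$.

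\emph{Mean.} By \eqref{lambda} and \eqref{eta}, $1/\lambda(\eta_l)\le N^{-\gamma a}T_l'$ for $l\le l_*$. For $\hat q_l$ before clipping, we may therefore take $\sigma=CN^{-\gamma a/2}T_l'\log^4N$. By Lemmas~\ref{local} and \ref{bias}, its mean is within $C\eta_l$ of $q=q(y)$, hence at most $3T_l'/4$ in absolute value. By Lemma~\ref{clip}, the clipping moves this mean by less than any power of $1/N$. Thus
\[
|\E\hat q_l-q|\le C\eta_l.
\]
For $l=1$, \eqref{gamma} and \eqref{lambda} allow $\sigma=CN^{-3\gamma/2}\log^4N$. So $|\tilde q-q|\le C\eta_1$, except on an event whose probability is smaller than any power of $1/N$. This event is negligible since $|G_l|\le N^C$.

Condition on a value of $\tilde q$ with $|\tilde q-q|\le C\eta_1$. Then $\nabla_{l,i}$ is independent of $G_{l-i}$, $|\E\nabla_{l,i}|\le C\eta_i$, and $\sum_{i<l}\E\nabla_{l,i}=\tilde q-\E\hat q_l$. Hence, for $l\ge2$,
\[
\tilde q\Big(\E G_l-\frac1q\Big)=\sum_{i=1}^{l-1}\E\nabla_{l,i}\Big(\E G_{l-i}-\frac1q\Big)+\frac{q-\E\hat q_l}q.
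\]
Starting from $|G_1-1/q|\le C\eta_1$, induction gives $|\E G_l-1/q|\le C\eta_l$. We conclude by the definition of $l(j)$. \qed

\subsubsection{Proof of Proposition~\ref{round}}
If $N<N_0$ or $M\e^2>1$, then $\sqrt M\e\ge c$ and the claim is trivial, with $\nu=M$. We exclude these cases.

\emph{The ideal round.} Keep the same proposals, but accept $y_k$ with probability
\[
\pi_k^*=\frac{f(0,y_k)}{2q(y_k)}=\frac12\Big(1-\frac{\Delta(y_k)}{q(y_k)}\Big).
\]
By Lemma~\ref{bias} and \eqref{sizes}, $\pi_k^*\in[1/4,3/4]$. Given $M'$, the number $\nu$ of acceptances is binomial with parameters $M'$ and $1/2$. Given $M'$ and $\nu$, the accepted values are i.i.d.\ with density $f(0,\cdot)$. Each $Q_j$ receives a binomial number of observations with mean at least $M/(2J)$. Chernoff's inequality then gives $\P(\nu<c_0M)\le Ce^{-c_0M}$.

\emph{The actual round.} There are at most $C\log N$ local statistics. By Lemma~\ref{local} and \eqref{sizes}, the blocks run out with probability at most $C\log N\exp(-cN^{\gamma_0}/\log^2N)\le C\e$. We may thus assume an unlimited supply. Given the proposals, the acceptances are then independent, with probabilities $\pi_k$. We claim that
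\begin{equation}\label{claim}
\E[(\pi_k-\pi_k^*)^2\mid M']\le C\e^2,\qquad k\le M'.
\end{equation}
The Kullback divergence between Bernoulli laws with parameters $\pi_k$ and $\pi_k^*$ is at most $(\pi_k-\pi_k^*)^2/\{\pi_k^*(1-\pi_k^*)\}$. By the chain rule, \eqref{claim} bounds by $CM\e^2$ the divergence between the two joint laws of the proposals and the acceptances. The proposition then follows from Pinsker's inequality.

\emph{Proof of \eqref{claim}.} If $I_+$ is empty, then $\pi_k=1/2$ and Lemma~\ref{bias} suffices. Otherwise, condition on the proposals and evaluate all functions at $y_k$. Let $\Delta_j$ be the mean of the local statistic of weight (ii) at level $r_j$, and let $\Delta_{j_*+1}=0$. Lemmas~\ref{local} and \ref{bias} give
\[
|\Delta_j-\Delta|\le Cr_j\beta_{r_j}=C\e2^{j(1-\theta)}.
\]
The last bound also holds for $j=j_*+1$, because $|\Delta|\le C\e\rho^{\theta-1}$ and $2^{j_*+1}>r_*/\rho$. Since $\Delta_j$ does not depend on $p$, the mean of $\hat\ell_j$ is $\ell_j=\Delta_j-\Delta_{j+1}$, and
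\begin{equation}\label{ell}
|\ell_j|\le C\e2^{j(1-\theta)},\qquad\Big|\sum_{j\le j_*}\ell_j-\Delta\Big|\le C\e.
\end{equation}
By \eqref{lambda} and $\tau\le N\rho^s$, we have $1/\lambda(r_j)\le1+2^{-js}/\tau$. In view of \eqref{sigma}, Lemma~\ref{clip} applies to $\hat\ell_j$ with
\[
\sigma_j=Cp_j^22^{-j\theta}(\tau+2^{-js}).
\]
Now $|\ell_j|\le C\tau r_j2^{-j\theta}\le C\sigma_j$ and $T_j/\sigma_j\ge c2^{j\theta}/p_j^3$. Therefore
\[
\big|\E[\hat\ell_j]_{T_j}-\ell_j\big|\le C|\ell_j|\exp(-c2^{j\theta}/p_j^3).
\]
Let $\Omega_j$ be the event that $y_k$ is crowded for $\hat\ell_j$, and $\Omega$ the event that it is crowded for some $\hat q_l$. The two factors in each term of \eqref{psi} are independent. The last display, Proposition~\ref{recip} and \eqref{ell} give
\[
|\pi_k-\pi_k^*|\le C\1_\Omega+C\e+C\e\sum_{j\le j_*}2^{j(1-\theta)}\Big\{e^{-c2^{j\theta}/p_j^3}+2^{-j(1-\theta/2)}+\1_{\Omega_j}\Big\}.
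\]
The first two terms in braces give convergent series. By Lemma~\ref{local}, $\P(\Omega_j\mid M')\le Ce^{-(j+1)^2}$ and $\P(\Omega\mid M')\le Ce^{-\log^2N}\le C\e^2$. Minkowski's inequality yields \eqref{claim}. \qed

\subsubsection{Proof of Theorem~\ref{upper}}
The rate $\e_{N,M}$ is the maximum of two monomials in $M$ and $1/N$. If $n_k\ge1$, then $n_k\ge2^{-k-1}n$. By Proposition~\ref{round}, round $k$ can then be coupled with an ideal list so that they differ with probability at most $C2^{Ck}\sqrt m\,\e_{N,m}$. If $n_k=0$, then $2^k>n\ge cN$, so this bound exceeds 1 for $C$ large, and we take an ideal list of length $M_k$.

Choose these couplings independently. The $k$th ideal list is shorter than $m$ with probability at most $Ce^{-2^k}$. Applied to the ideal lists, the procedure thus stops almost surely and returns an exact sample. The output $\hat Z$ can differ from this sample only if the coupling fails at a round that the ideal procedure reaches. Reaching round $k$ depends only on the earlier rounds. Hence
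\[
R(\hat Z,\boldsymbol\alpha)\le C\sqrt m\,\e_{N,m}\sum_{k\ge1}2^{Ck}e^{-2^{k-1}}\le C\sqrt m\,\e_{N,m}.
\]
This proves the theorem. \qed

\appendix
\section{Proofs of technical results}
We repeatedly use the identity $\Id-\prod_iP_i=\sum_iP_1\cdots P_{i-1}(\Id-P_i)$, which we call telescoping.

\subsection{Proof of Lemma~\ref{quad}}
Let $\mathcal P$ be the space of polynomials of degree at most $\lfloor\alpha_i\rfloor$ in the $i$th variable, $i\le d_1$. To define the coefficients, we may assume by an affine change of variables that $Q=[0,1]^{d_1}$. Let $\Phi$ be the vector formed by an orthonormal basis of $\mathcal P$ in $\mathbb L_2(Q)$, with first element 1. As $k_0\to\infty$, the matrix $\Gamma=J^{-1}\sum_j\Phi(t_j)\Phi(t_j)^\top$ tends to the identity, uniformly in $(t_j)$. Set
\[
\mathsf w_j=\Phi(t_j)^\top\Gamma^{-1}\int_Qw\Phi.
\]
Then $|\mathsf w_j|\le C\|w\|_\infty$, and $J^{-1}\sum_j\mathsf w_jP(t_j)=\int_QwP$ for all $P\in\mathcal P$. If $w\equiv1$, the $\mathsf w_j$ have average 1 and tend uniformly to 1, so they are positive for $k_0$ large.

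It remains to show that $f(\cdot,y)$ is within $Cr$ of $\mathcal P$ on $B_r$. Let $P_i$ be Lagrange interpolation in the $i$th variable, at $\lfloor\alpha_i\rfloor+1$ equispaced nodes of the $i$th side of $B_r$. These operators have bounded norms for the supremum norm. Taylor's formula gives $|f-P_if|\le Cr$ on $B_r$, and we conclude by telescoping. \qed

\subsection{Proof of Lemma~\ref{local}}
Each of the $J$ parts of $B_r$ receives a binomial number of observations, with mean at least $Nr^a/(20Jp)=4H\Lambda$. The number of requested blocks is Poisson with mean $H\Lambda$. Comparing both numbers with $2H\Lambda$ by Chernoff's inequality gives the first claim.

Given $M'$ and $y_k$, the number of other sets $O_r(y_{k'})$ meeting $O_r(y_k)$ is binomial, with mean at most $C_3Mr^b$. It is at least $H$ with probability at most
\[
\exp(2C_3Mr^b-H)\le\exp\{-(p-2C_3)(1+Mr^b)\}.
\]
This is at most $e^{2C_3-p}$ if $p\ge2C_3$, and the second claim is trivial otherwise.

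With an unlimited supply, the blocks of the different colors, marked with their indices $\iota$, form independent Poisson processes. We have $W_y=0$ unless $Y\in O_r(y)$, an event of probability at most $Cr^b$. Proposals of the same color have disjoint sets $O_r$, so their statistics are independent compound Poisson variables. The bounds on the jumps follow from $|W_y|\le C\beta r^{-b}$ and $\Lambda r^b\asymp\lambda(r)/p^2$. Finally, let $t_j$ be the covariates of a block and $\mathsf w_j(z)$ the coefficients of $w_y(\cdot,z)$. The mean of the statistic is
\[
\E W_y=\E\int_{O_r(y)}\frac{|B_r|}J\sum_j\mathsf w_j(z)f(t_j,z)\,dz.
\]
By Lemma~\ref{quad}, it is within $Cr^b\cdot r^a\cdot\beta r^{-s}\cdot r=C\beta r$ of $\iint w_yf$. \qed

\subsection{Proof of Lemma~\ref{bias}}
Since $Q\subset B_\e$, Lemma~\ref{quad} gives $|q(y)-Uf(0,y)|\le C\e$. If $i\le d_1$ and $\alpha_i\le2$, the symmetry of the window gives $\|(U_i-\Id)f\|_\infty\le Ch_i^{\alpha_i}=C\e$. By telescoping,
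\begin{equation}\label{A1}
|\Delta(y)-(U_+-\Id)f(0,y)|\le C\e.
\end{equation}
This settles the case where $I_+$ is empty. Otherwise, symmetry and telescoping also give
\begin{equation}\label{A2}
\|(U_+-\Id)F\|_\infty\le\sum_{i\in I_+}h_i^2\|\partial_i^2F\|_\infty,\qquad\text{with } h_i^2=\tau\rho^{2/\alpha_i}\le\beta_rr^{2/\alpha_i}.
\end{equation}
Taking $F=f$ yields $|\Delta|\le C\tau\rho^\theta$.

The weights in (i) and (ii) are obtained by applying $U$ and $U_+-\Id$ to the kernel of $\mathcal K_r$. They are supported in $B_r\times O_r(y)$, because $h_i\le r^{1/\alpha_i}$. The kernel is bounded by $Cr^{-s}$, and its second derivative in direction $i$ by $Cr^{-s-2/\alpha_i}$. With \eqref{A2}, this gives the two sizes.

Let $F=f-\mathcal K_rf$. The moment conditions on $K$ and telescoping give $\|F\|_\infty\le Cr$, which proves (i). Moreover $F\in\mathcal H_d(\boldsymbol\alpha,C)$. At any point, the Taylor polynomial of $F$ of degree $\lfloor\alpha_i\rfloor$ in direction $i$ is therefore bounded by $Cr$ on an interval of length $r^{1/\alpha_i}$. By the equivalence of norms on polynomials, $\|\partial_i^2F\|_\infty\le Cr^{1-2/\alpha_i}$ for $i\in I_+$. Then (ii) follows from \eqref{A1}, \eqref{A2} and $\e\le r\beta_r$. \qed

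\subsection{Proof of Lemma~\ref{signs}}
The bounds on $e_i$ also hold for $\E[\xi_i\mid\xi_1,\dots,\xi_{i-1}]$. Generate the signs one after the other from independent uniform variables. Since $\chi$ is nondecreasing, this reduces the problem to independent signs, with means $u_i\wedge1$ in case (i) and $u$ in case (ii).

Let $F$ be $\E\chi(\sum\xi_i)$, viewed as a function of the means of independent signs. Then $F(0)=0$ and, with $S=\sum_{j\ne i}\xi_j$,
\[
\partial_iF=\tfrac12\E[\chi(S+1)-\chi(S-1)]\in[0,1/(4\sqrt m)].
\]
This proves (i). If all the means lie in $[0,m^{-1/2}]$, Chebyshev's inequality gives $\P(|S|\le3\sqrt m)\ge3/4$. Then $\partial_iF\ge3/(16\sqrt m)$, which proves (ii). \qed

\subsection{Proof of Lemma~\ref{clip}}
Since $e^z-1-z\le z^2$ for $|z|\le1$, we have $\log\E e^{\pm(S-\E S)/\sigma}\le\nu u^2/\sigma^2\le1$. The tail bound follows.

By symmetry, assume $\E S\ge0$. In law, $S=S_0+uP$, where $S_0$ is a symmetric compound Poisson variable satisfying the same assumptions, and $P$ is an independent Poisson variable with mean $\E S/u$. The function $\psi(z)=z-[z]_T$ is odd, nondecreasing, 1-Lipschitz and null on $[-T,T]$. Hence
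\[
0\le\E\psi(S)=\E[\psi(S_0+uP)-\psi(S_0)]\le\E\big[uP(\1_{S_0<-T}+\1_{S_0+uP>T})\big].
\]
By the identity $\E[PF(P)]=\E P\,\E F(P+1)$, the right side equals $\E S\,\{\P(S_0<-T)+\P(S>T-u)\}$. By the tail bound and $u\le\sigma$, it is at most $(e+e^2)\,\E S\,e^{-(T-\E S)/\sigma}$. \qed

\end{document}
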